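# BEYOND THE LINE: SHARP LIMITS FOR TRANSPORT-MARGIN DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the line, the Wasserstein cost $W_p^p$ between two classes is a fixed nonnegative combination of the certified robust advantages of threshold classifiers. This identity underlies transport-margin decision trees. We determine how much of it survives in higher dimension. We allow every classifier, every robustness radius, and any nonnegative weights fixed before the two distributions are seen. For fixed $p>1$ and $d\ge2$, the best worst-case factor within which such a combination approximates $W_p^p$ on the $d$-dimensional grid of side $n$ is $\Theta(n^{p-1})$ if $p<d$, and $\Theta\big((n/(\log n)^{1/d})^{p-1}\big)$ if $p\ge d$. Counting without margins already achieves $\Theta(n^{p-1})$. For $W_2^2$, margins therefore gain a factor of order $n$ on the line, $\sqrt{\log n}$ in the plane, and only a constant from dimension three on. The lower bounds cover every generalized sliced Wasserstein distance with a fixed distribution of features. A polynomial loss remains when axis-aligned trees of polylogarithmic size, and their weights, are chosen after seeing the distributions.

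## 1 INTRODUCTION

Optimal transport measures how well two classes can be separated under attack (Bhagoji et al., 2019; Pydi & Jog, 2020). Anonymous (2027) turns this connection into a split criterion for decision trees. For distributions $\mu,\nu$ on the line, that paper studies the profile $\Phi_t(r)$, the balanced-accuracy advantage that the threshold $t$ retains under perturbations of size $r$. Its Theorem 4, combined with the layer-cake formula, gives for $p>1$

$$W_p^p(\mu,\nu)=2^{p-1}p(p-1)\int_{\mathbb R}\int_0^\infty r^{p-2}\,\Phi_t(r)\,dr\,dt. \tag{1}$$

Class counts correspond to $r=0$ and yield only $W_1$. Adding margins yields every higher cost exactly, with weights that do not depend on the data.

The same paper proposes multivariate couplings as a next step, which raises the question of whether (1) has a multivariate version. Axis-aligned thresholds fail on XOR. Oblique thresholds give sliced distances, whose losses are well understood (Carlier et al., 2025; Zighem, 2026). These failures leave room for deeper trees, curved boundaries, and multiscale families. The case $p=1$ is encouraging: randomly shifted quadtrees lose only a logarithmic factor (Charikar, 2002; Indyk & Thaper, 2003). One might expect quadtrees with margins to do the same for $W_2^2$ (Appendix A).

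This paper shows that no fixed family of classifiers does, and finds the optimal loss up to constants. A margin helps only when the region around the boundary carries little mass. On the line, that region is an interval, and all intervals can be listed at no cost. In the plane, an empty region can wind in too many ways.

**Contributions.** **(1)** Matching upper and lower bounds on the grid for every fixed $p>1$ and $d\ge2$, with a transition at $p=d$ (Theorem 1). **(2)** A lower bound for splits and weights selected from a dictionary after seeing the distributions (Theorem 2). **(3)** The critical Hölder exponent $1/p$ on the unit cube in every dimension $d\ge2$ (Theorem 3).

## 2 MARGIN DECOMPOSITIONS

### 2.1 Splits with corridors

Fix $p>1$ and $d\ge1$. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $p$ and $d$. Let $G=\{0,\dots,n-1\}^d$ with $n\ge2$. Distances $|x-y|$ are in $\ell_\infty$, and other norms change only constants. Write $\mu f=\int f\,d\mu$.

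**Definition 1 (Margin decomposition).** *A* split *is an ordered pair $(A,B)$ of disjoint subsets of $G$. Its* corridor *is $Z=G\setminus(A\cup B)$, and its* flux *between probability measures $\mu,\nu$ is*

$$\Phi_{A,B}(\mu,\nu)=[\mu(A)+\nu(B)-1]_+ .$$

*A* margin decomposition *is a functional $\mathcal D=\sum\pi(A,B)\,\Phi_{A,B}$ with weights $\pi\ge0$. It is* sound *if $\mathcal D\le W_p^p$ on all pairs. Its* distortion *is then the least $\kappa$ such that $W_p^p\le\kappa\mathcal D$ on all pairs. Let $\kappa_p(n,d)$ be the infimum of these distortions.*

For a classifier and a radius $r$, take $A$ and $B$ to be the points classified positive and negative under every perturbation of size at most $r$. The flux is then the certified advantage, and $\Phi_t(r)$ is the sum of the fluxes of the two orientations of a threshold. Thus (1) says that $\kappa_p(n,1)=1$.

A split with empty corridor is a *counting split*, with flux $[\mu(A)-\nu(A)]_+$. Restricting splits to a subgrid shows that $\kappa_p(n,d)$ is nondecreasing in $n$.

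**Lemma 1 (Point masses and soft scores).** *(a) A margin decomposition is sound if and only if $\mathcal D(\delta_x,\delta_y)\le|x-y|^p$ for all $x,y$. (b) For functions $f\le g$ on $G$, some margin decomposition is at least $[\mu f-\nu g]_+$ on all pairs and equals it on pairs of point masses.*

Real-valued scores therefore add no power. If $\sum_i[\mu f_i-\nu g_i]_+\le W_p^p$ on all pairs, then taking $\mu=\nu=\delta_x$ forces $f_i\le g_i$. By Lemma 1, a sound margin decomposition dominates the sum.

**Proposition 1 (Counting baseline).** *The best distortion using only counting splits is $\asymp n^{p-1}$, in every dimension.*

### 2.2 The optimal distortion

**Theorem 1 (Sharp distortion).** *For fixed $p>1$ and $d\ge2$,*

$$\kappa_p(n,d)\asymp\begin{cases}n^{p-1},&p<d,\\[2pt] \big(n/(\log n)^{1/d}\big)^{p-1},&p\ge d.\end{cases}$$

Table 1 gives the quadratic case, which is the one used in transport-margin splitting.

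Table 1: Optimal distortion for $W_2^2$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| counts only | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| counts and margins | $1$ | $\Theta(n/\sqrt{\log n})$ | $\Theta(n)$ |

The upper bound for $p\ge d$ comes from the following tradeoff.

**Proposition 2 (Contour decomposition).** *Let $p\ge d\ge2$, and let $L\le n$ be powers of two. Then*

$$\kappa_p(n,d)\le CL^{p-1}+C^{(n/L)^d}.$$

**Why $p=d$?** The level sets of optimal transport potentials are splits. We cover each split's boundary by cubes whose sides match the local width of its corridor. A cube of side $\ell$ occupies volume $\ell^d$ and serves a set of levels of measure $O(\ell^p)$. When $p\ge d$, a volume bound shows that few levels need many cubes. Counting handles those levels, and the others can be listed in advance. When $p<d$, complicated boundaries can carry a constant share of the largest possible potential difference (Section 3.2).

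### 2.3 Slices, trained trees, and the continuum

A generalized sliced cost (Kolouri et al., 2019) has the form

$$\mathcal S(\mu,\nu)=\int W_p^p(\psi_\#\mu,\psi_\#\nu)\,d\Pi(\psi),$$

where $\Pi$ is a fixed measure on real-valued features $\psi$. Applying (1) to each feature makes $\mathcal S$ a margin decomposition.

**Corollary 1 (Nonlinear slices).** *The lower bounds of Theorem 1 hold for every sound generalized sliced cost on $G$. For $1<p<d$, the optimal distortion among these costs is $\asymp n^{p-1}$.*

A learner may instead choose its splits after seeing the distributions. With no restriction, it can recover $W_p^p$ for the given pair by applying Lemma 1(b) to optimal potentials. Even an approximation requires a very large supply of splits.

**Theorem 2 (Trained decompositions).** *Let $d\ge2$ and $b\ge1$, and let $\mathcal F$ be a family of at most $2^b$ splits of $G$. There are $\mu\ne\nu$ such that every sound decomposition built from $\mathcal F$ and arbitrary counting splits satisfies*

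$$\mathcal D(\mu,\nu)\le C\,b^{p/d}\,n^{1-p}\,W_p^p(\mu,\nu).$$

Axis-aligned trees on $G$ with at most $N$ leaves, at all radii of perturbation within $G$, give $b=O(N\log n)$. Suppose sound weighted sums of their certified advantages recover a constant fraction of $W_p^p$ on every pair. Then $N=\Omega(n^{d(p-1)/p}/\log n)$, however many trees are used and however they are trained.

On $[0,1]^d$, a margin decomposition is an integral of fluxes over a measurable family of Borel splits. Theorem 1 rules out finite distortion for $d\ge2$, so the remaining question is the Hölder exponent.

**Theorem 3 (Critical exponent).** *Let $d\ge2$. If a sound margin decomposition on $[0,1]^d$ satisfies $W_p^p\le C'\mathcal D^\theta$ on all pairs for some finite $C'$, then $\theta\le1/p$. One sound generalized sliced cost satisfies such an inequality for every $0<\theta<1/p$.*

Appendix B contains all proofs.

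## 3 HARD INSTANCES

Both lower bounds use a random set $S\subseteq G$ and two fixed probability measures $\alpha,\beta$ that are always supported in $S$. With $\sigma$ uniform on $S$ and $\epsilon\le1/2$, put

$$\mu=(1-\epsilon)\sigma+\epsilon\alpha,\qquad\nu=(1-\epsilon)\sigma+\epsilon\beta .$$

For a split, write $a=\alpha(A)+\beta(B)-1$. Then $a\le\alpha(A)-\beta(A)$, and

$$\Phi_{A,B}(\mu,\nu)=[\epsilon a-(1-\epsilon)\sigma(Z)]_+\le[\epsilon a-\sigma(Z)/2]_+. \tag{2}$$

A split can thus contribute only if its corridor nearly avoids $S$.

In both constructions, a cube is divided into $m^d$ equal *blocks*, indexed by $\{0,\dots,m-1\}^d$. Two disjoint cubes *touch* if they are at distance one.

### 3.1 Combs with random gates

Let $n=mL$, with $m$ a positive multiple of 6.

- The *positive comb* consists of the blocks $z$ with $z_2=0$, and those with $z_1\equiv0\pmod6$ and $z_2\le m-3$.
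- The *negative comb* consists of the blocks with $z_2=m-1$, and those with $z_1\equiv3\pmod6$ and $z_2\ge2$.
- A *gate* starts at each $z$ with $z_1\equiv0\pmod6$, all other coordinates even, and $2\le z_2\le m-3$. It has a source block $z$, middle blocks $z+e_1$ and $z+2e_1$, and a sink block $z+3e_1$.

There are $M\asymp m^d$ gates. At each gate, an independent fair coin either adds $z+e_1$ to the positive comb or adds $z+2e_1$ to the negative comb. Call the resulting sets $S_+$ and $S_-$, and let $S=S_+\cup S_-$. Let $\alpha$ be uniform on the sources and $\beta$ uniform on the sinks.

**Proposition 3 (Random gates).** *Let $d\ge2$ and $\epsilon=1/(8m^{2d}L)$. Every outcome has $W_p^p(\mu,\nu)\ge\epsilon L^p$, while every sound decomposition has*

$$\mathbb E\,\mathcal D(\mu,\nu)\le C\epsilon L+2^{-M}\epsilon n^p .$$

### 3.2 A recursive resistor

Let $1<p<d$. Fix an odd integer $h\ge d$ so large that $m=4h$ and $K=(h-2)h^{d-1}$ satisfy

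$$K\ge m^p,\qquad m^{d-1}(m-2)^{-d}\le\tfrac12. \tag{3}$$

Index blocks by $(i,z)$, where $i$ is the first coordinate. The template has four parts.

- The two *plates* are the layers $i=0$ and $i=m-1$.
- The *snake* uses the rows $\{(i,z):2\le i\le m-3\}$ for $z\in\{0,2,\dots,2h-2\}^{d-1}$. Order these rows so that consecutive indices $z$ differ in only one coordinate, by 2. Join consecutive rows by the block between their ends, alternately at $i=m-3$ and $i=2$. Join the first row to the left plate at $i=1$. The number of rows is odd, so the last row ends on the right, and we join it to the right plate at $i=m-2$.
- The *resistors* are the $K$ snake blocks with $i\in\{4,8,\dots,m-8\}$.
- The $d$ *rods* are the rows $\{(i,z):1\le i\le m-2\}$ with $z=(m-2j,0,\dots,0)$, for $1\le j\le d$.

For a cube $Q$ of side $2m^k$, define a random set $S(Q)$ recursively. If $k=0$, take all of $Q$. Otherwise fill the plates and the snake blocks that are not resistors. Fill each rod except for one uniformly chosen block. In each resistor $R$, place a copy $S(R)$. All random choices are independent.

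The set $S(Q)$ always contains the two *end faces* of $Q$, where the first coordinate is smallest or largest. For $n=2m^k$, let $S=S(G)$, and let $\alpha$ and $\beta$ be uniform on the left and right end faces.

**Proposition 4 (Recursive resistor).** *Let $1<p<d$ and $\epsilon=n^{-d}/2$. Every outcome has $W_p^p(\mu,\nu)\ge c\epsilon n^p$, while every sound decomposition has $\mathbb E\,\mathcal D(\mu,\nu)\le C\epsilon n$.*

## 4 LIMITATIONS

The results concern worst-case pairs in fixed dimension. The hard pairs share almost all their mass and have irregular supports, so they do not bear on the empirical accuracy of transport-margin forests. Signed weights are not covered. We do not claim that the dependence on $b$ in Theorem 2 is sharp. We leave open the endpoint $\theta=1/p$, and whether generalized slices attain the logarithmic gain when $p\ge d$.

## 5 CONCLUSION

For $p>1$, the exact recovery of $W_p^p$ from a fixed mixture of margins is special to the line. On grids of any higher fixed dimension, margins improve the worst-case distortion of counting by a factor of order $(\log n)^{(p-1)/d}$ when $p\ge d$, and by a constant factor when $p<d$. A multivariate version with constant distortion must restrict the distributions or adapt complicated boundaries to them.

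## A RELATED WORK

**Transport and robust accuracy.** Bhagoji et al. (2019) and Pydi & Jog (2020) express the best robust accuracy at one radius as a transport cost. Formula (1) is a form of the classical representation of $W_p^p$ by distribution functions (see Bobkov & Ledoux, 2019). We take its reading as a sum of certified advantages from Anonymous (2027).

**Embeddings.** Naor & Schechtman (2007) proved that planar $W_1$ has unbounded $L_1$ distortion. Gartland & Ostrovskii (2026) and Gartland et al. (2026) obtain sharp logarithmic bounds on grids. For $p>1$, Andoni et al. (2018) rule out even coarse embeddings of $W_p$ over $\mathbb R^3$ into Banach spaces of nontrivial type. A margin decomposition need not be a power of a metric, so these results do not give Theorem 1.

**Sliced distances.** Carlier et al. (2025), Niles-Weed & Shkrob (2026), and Zighem (2026) prove sharp or nearly sharp comparisons for linear projections. Our lower bounds allow arbitrary nonlinear features. Diaz Martin et al. (2026) use transport potentials as features. These depend on the pair and fall outside Corollary 1.

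**Techniques.** The counting bound is the standard quadtree argument (Indyk & Thaper, 2003; Fournier & Guillin, 2015). Wires of shared mass interrupted by gaps appear in Andoni et al. (2018). The recursive snake is modeled on the arc of Whitney (1935), to which we add randomly broken rods. Proposition 2 uses the cube decomposition of Whitney (1934) and contour counting in the manner of Peierls (1936).

## B PROOFS

**Lemma 1 (point masses and soft scores).** We have $\mathbf 1_A(x)+\mathbf 1_B(y)-1\le\mathbf 1_A(x)\mathbf 1_B(y)=\Phi_{A,B}(\delta_x,\delta_y)$. Hence $\mathcal D(\mu,\nu)\le\int\mathcal D(\delta_x,\delta_y)\,d\gamma$ for every coupling $\gamma$, which proves (a).

For (b), the sets $A_t=\{f>t\}$ and $B_t=\{g\le t\}$ are disjoint, and

$$\mu f-\nu g=\int_{\mathbb R}\big(\mu(A_t)+\nu(B_t)-1\big)\,dt. \tag{4}$$

So $\int\Phi_{A_t,B_t}\,dt$ dominates $[\mu f-\nu g]_+$. At $(\delta_x,\delta_y)$, it equals $[f(x)-g(y)]_+$. □

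**Proposition 1 (counting baseline).** On point masses, a counting decomposition satisfies the directed triangle inequality. If it is sound, its value between the ends of an axis-parallel grid line is at most $n-1$. The true cost is $(n-1)^p$, which gives the lower bound.

For the upper bound, let $L$ be a power of two and put

$$\mathcal C_L(\mu,\nu)=\sum_{\ell=1,2,4,\dots,L}\ell^{p-d}\sum_{Q}[\mu(Q)-\nu(Q)]_+,$$

where $Q$ ranges over all cubes of side $\ell$ in $\mathbb Z^d$. At most $d|x-y|\ell^{d-1}$ of these contain $x$ but not $y$. Thus

$$\mathcal C_L(\delta_x,\delta_y)\le CL^{p-1}|x-y|\le CL^{p-1}|x-y|^p. \tag{5}$$

Shift the dyadic partitions by a uniform vector in $\{0,\dots,L-1\}^d$. Match as much mass as possible inside each cube, from the smallest scale upward. After scale $\ell$, the unmatched mass is $\sum_Q[\mu(Q)-\nu(Q)]_+$, summed over that partition. Mass matched at the next scale moves less than $2\ell$. Match what remains after scale $L$ arbitrarily. Averaging over the shift gives

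$$\min_\gamma\int\min(|x-y|,L)^p\,d\gamma\le2^p\,\mathcal C_L(\mu,\nu). \tag{6}$$

Take $n\le L<2n$ and apply Lemma 1(a). □

**Proposition 2 (contour decomposition).** Put $H=(n/L)^d$. By Kantorovich duality, $W_p^p(\mu,\nu)=\mu f-\nu g$ for some $f,g$ with $f(x)-g(y)\le|x-y|^p$. Define $A_t,B_t$ as in (4), and let $F(t)=\mu(A_t)+\nu(B_t)-1$. Levels at which either set is empty have $F(t)\le0$, and we discard them.

If a set $E$ meets both $A_t$ and $B_t$, then $\min_Eg\le t<\max_Ef$. Hence

$$\big|\{t:E\text{ meets both }A_t\text{ and }B_t\}\big|\le(\operatorname{diam}E)^p. \tag{7}$$

*Step 1: Whitney cubes.* For each remaining level, let

$$\rho_t(x)=\max\{\operatorname{dist}(x,A_t),\operatorname{dist}(x,B_t)\},\qquad w_t=\max\{1,\rho_t/10\}.$$

Partition $G$ into the maximal dyadic cubes $Q$ whose side satisfies $\ell(Q)\le\min_Qw_t$. Singletons satisfy this condition and $G$ does not. The parent of $Q$ contains a point where $w_t<2\ell(Q)$. Since $w_t$ is $1/10$-Lipschitz, we have $w_t\le2.2\,\ell(Q)$ on $Q$. It follows that touching cubes have side ratio less than 4, hence at most 2. It also follows that, on $Q$,

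$$\rho_t\le22\,\ell(Q),\qquad\text{and}\qquad\rho_t\ge10\,\ell(Q)\ \text{ if }\ell(Q)\ge2. \tag{8}$$

Applying (7) to a ball around a point of $Q$ shows that a given cube $Q$ occurs at a set of levels of measure at most $(44\,\ell(Q))^p$.

Color $Q$ red if $\operatorname{dist}(Q,A_t)\le\operatorname{dist}(Q,B_t)$, and blue otherwise. Let $U$ be the union of the red cubes. By (8) and disjointness, no cube meets both $A_t$ and $B_t$. So $A_t\subseteq U$ and $B_t\subseteq G\setminus U$.

A *boundary cube* is one that touches a cube of the other color. The function $\operatorname{dist}(\cdot,A_t)-\operatorname{dist}(\cdot,B_t)$ is 2-Lipschitz. It is nonpositive somewhere in each red cube and positive somewhere in each blue cube. Every point of a boundary cube $Q$ is within $3\ell(Q)$ of points of both kinds, so the function has absolute value at most $6\ell(Q)$ on $Q$. With (8), this gives

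$$\operatorname{dist}(Q,A_t\cup B_t)\ge4\,\ell(Q)\quad\text{for boundary cubes with }\ell(Q)\ge2. \tag{9}$$

*Step 2: complicated levels are rare.* Suppose $x\in Q\cap Q'$, where $Q$ and $Q'$ are boundary cubes at levels $t$ and $t'$. Either $A_{t'}\subseteq A_t$ or $B_{t'}\subseteq B_t$. If $\ell(Q)\ge2$, then (8) and (9) give

$$22\,\ell(Q')\ge\rho_{t'}(x)\ge4\,\ell(Q).$$

Sides are powers of two, so $\ell(Q)\le4\ell(Q')$. This also holds when $\ell(Q)=1$. Therefore each point lies in at most three distinct cubes that are boundary cubes at some level, and these cubes have total volume at most $3n^d$.

Call a level *bad* if it has more than $H$ boundary cubes of side at most $L$, and *good* otherwise. Sum over the distinct boundary cubes of side at most $L$. By Markov's inequality and $p\ge d$, the bad levels have measure at most

$$\frac1H\sum_Q(44\,\ell(Q))^p\le\frac{3\cdot44^p\,L^{p-d}n^d}{H}=CL^p.$$

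For any $x,y$, the bad levels with $x\in A_t$ and $y\in B_t$ thus have measure at most $C\min(|x-y|,L)^p$. Since $F(t)\le\gamma(A_t\times B_t)$ for every coupling, (6) gives

$$\int_{\rm bad}F(t)\,dt\le C\,\mathcal C_L(\mu,\nu). \tag{10}$$

*Step 3: good levels split into contours.* A good level has at most $2H$ boundary cubes, because at most $H$ disjoint cubes have side greater than $L$. A *contour* $\Gamma$ is a connected component of the boundary cubes under touching, together with its colors. Let $\ell_\Gamma$ be its smallest side. A $\Gamma$*-edge* is a nearest-neighbor lattice edge joining a red cube of $\Gamma$ to a blue cube of $\Gamma$.

There is a function $\phi_\Gamma:G\to\mathbb Z$ that drops by one along each $\Gamma$-edge, from red to blue, and is constant along all other edges. To see this, consider a unit square containing a $\Gamma$-edge. Its vertices lie in cubes that pairwise touch or coincide, and both colors occur. All these cubes therefore belong to $\Gamma$. The prescribed increments around the square are those of $\mathbf 1_U$, so they sum to zero. Unit squares generate all cycles of the grid, so $\phi_\Gamma$ exists. Normalize it to vanish at the origin.

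Let $V_\Gamma^{\rm r}$ and $V_\Gamma^{\rm b}$ be the unions of the red and of the blue cubes of $\Gamma$ with side at least 2. Set

$$f_\Gamma=\phi_\Gamma-\mathbf 1_{V_\Gamma^{\rm r}},\qquad g_\Gamma=\phi_\Gamma+\mathbf 1_{V_\Gamma^{\rm b}} .$$

These functions depend only on $\Gamma$, and $f_\Gamma\le g_\Gamma$.

Each edge between different colors belongs to exactly one contour of the level, so $\sum_\Gamma\phi_\Gamma-\mathbf 1_U$ is constant. Write $V^{\rm r},V^{\rm b}$ for the unions over these contours. By (9), they miss $A_t\cup B_t$, so

$$\sum_\Gamma(\mu f_\Gamma-\nu g_\Gamma)=\mu(U\setminus V^{\rm r})+\nu\big((G\setminus U)\setminus V^{\rm b}\big)-1\ge F(t).$$

The construction of cubes and contours applies to any split with both parts nonempty. Let $\mathfrak C$ be the set of all contours with at most $2H$ cubes that arise from any such split. This set does not depend on $\mu,\nu$. A given $\Gamma$ occurs at levels of measure at most $(44\ell_\Gamma)^p$. Hence

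$$\int_{\rm good}F(t)\,dt\le C\,\mathcal E(\mu,\nu),\qquad\mathcal E(\mu,\nu)=\sum_{\Gamma\in\mathfrak C}\ell_\Gamma^p\,[\mu f_\Gamma-\nu g_\Gamma]_+. \tag{11}$$

*Step 4: the value on point masses.* Let $r=|x-y|\ge1$, and fix a coordinatewise monotone lattice path from $x$ to $y$. Suppose $f_\Gamma(x)>g_\Gamma(y)$. Then the path contains a $\Gamma$-edge, say between cubes $Q$ and $Q'$. It enters each cube at most once, so $f_\Gamma(x)-g_\Gamma(y)\le2H$.

We claim that $\ell_\Gamma\le2r$. Suppose not, and work in a partition that produces $\Gamma$. Cubes touching $Q$ are dyadic and have side at least $\ell(Q)/2$. Together with $Q$, they therefore cover all points of $G$ within $\ell(Q)/2$ of $Q$, including the whole path. The same holds for $Q'$. Each cube on the path thus equals or touches both $Q$ and $Q'$, and so belongs to $\Gamma$.

It follows that $\phi_\Gamma$ has the increments of $\mathbf 1_U$ along the path. Since $\phi_\Gamma(x)>\phi_\Gamma(y)$ and $\ell_\Gamma>2$, we get $x\in V^{\rm r}_\Gamma$ and $y\in V^{\rm b}_\Gamma$. Then $f_\Gamma(x)-g_\Gamma(y)=-1$, a contradiction.

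Now fix a dyadic $\ell\le2r$. A contour with $\ell_\Gamma=\ell$ has all its sides in $[\ell,2^{2H}\ell]$. The path meets $O(Hr/\ell)$ dyadic cubes with these sides. The graph joining touching dyadic cubes of side ratio at most 2 has bounded degree. Each cube therefore lies in at most $C^H$ colored connected families of size at most $2H$, as one sees by walking around a spanning tree. Absorbing powers of $H$ into $C^H$, we obtain

$$\mathcal E(\delta_x,\delta_y)\le C^H\sum_{\text{dyadic }\ell\le2r}r\,\ell^{p-1}\le C^Hr^p .$$

Also $\mathcal E(\delta_x,\delta_x)=0$.

By (4), (10), and (11), we have $W_p^p\le C(\mathcal C_L+\mathcal E)$. Replace $\mathcal E$ by a margin decomposition using Lemma 1(b). By (5), Step 4, and Lemma 1(a), the right side becomes sound after division by $CL^{p-1}+C^H$. □

**Two tools for the lower bounds.** Fix a split. Let $\lambda(E)=|A\cap E|/|E|$, and let $\partial(E)$ count the lattice edges inside $E$ that join $A$ to $B$. Soundness on both orientations of each edge gives

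$$\sum_{A,B}\pi(A,B)\,\partial(E)\le2d\,|E|. \tag{12}$$

Next, suppose that after a permutation of coordinates $E=I\times Y$ and $E'=I'\times Y$. Here $Y$ is a $(d-1)$-dimensional cube of side $L$, and $I,I'$ are intervals whose union is an interval. Then

$$|\lambda(E)-\lambda(E')|\le\frac{\partial(E\cup E')+|Z\cap(E\cup E')|}{L^{d-1}}. \tag{13}$$

Indeed, a line $(I\cup I')\times\{z\}$ contained in $A$ or in $B$ contributes nothing to the difference. Every other line contributes at most $L^{1-d}$ and contains a corridor point or an edge from $A$ to $B$. Inequality (13) compares two blocks sharing a face. It also compares a block with one of its own faces, or with the adjacent face of the next block.

**Proposition 3 (random gates).** No block of $S_+$ touches a block of $S_-$, so the two sets are more than $L$ apart. Both measures are supported in $S$, and $\mu(S_+)-\nu(S_+)=\epsilon$. Hence $W_p^p\ge\epsilon L^p$.

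Fix a split with $a>0$, since all others have zero flux. Call a block $Q$ *obstructed* if $|Z\cap Q|>aL^{d-1}/(4m^d)$. Call a gate *closed* if one of its middle blocks is obstructed, and *open* otherwise. These notions do not depend on the coins.

Call the split *alive* if $S$ contains no obstructed block. If it is not alive, then $\sigma(Z)>a/(4m^{2d}L)=2\epsilon a$, and its flux vanishes by (2). If it is alive, its flux is at most $\epsilon a$. A split with $k$ closed gates is alive with probability at most $2^{-k}$.

For gates $i,j$, fix a chain $P_{ij}$ of $O(m)$ distinct blocks, consecutive ones sharing a face. It runs in the positive comb from source $i$ to source $j$, crosses both middle blocks of gate $j$, and runs in the negative comb from sink $j$ to sink $i$. The chain $P_{ii}$ consists of the four blocks of gate $i$.

If the split is alive and $j$ is open, then $P_{ij}$ has no obstructed block. It has at most $m^d$ blocks. Summing (13) along it counts each point and edge at most twice, so

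$$\lambda(\text{source }i)-\lambda(\text{sink }i)\le\frac{2\,\partial(P_{ij})}{L^{d-1}}+\frac a2 .$$

The mean of the left side over $i$ is $\alpha(A)-\beta(A)\ge a$. Thus, for any choice of open gates $j(i)$,

$$a\le\frac4{ML^{d-1}}\sum_{i}\partial(P_{i,j(i)}). \tag{14}$$

Suppose $k<M$. Take $j(i)=i$ for open $i$, and any open gate for closed $i$. The chains $P_{ii}$ are disjoint, so the sum in (14) is at most $(1+k)\,\partial(G)$. Since $(1+k)2^{-k}\le1$, the expected flux is at most $4\epsilon\,\partial(G)/(ML^{d-1})$.

If $k=M$, the expected flux is at most $2^{-M}\epsilon a=2^{-M}\epsilon\,\Phi_{A,B}(\alpha,\beta)$. Sum over splits, using (12) and $\mathcal D(\alpha,\beta)\le n^p$:

$$\mathbb E\,\mathcal D(\mu,\nu)\le\frac{8d\,\epsilon n^d}{ML^{d-1}}+2^{-M}\epsilon n^p\le C\epsilon L+2^{-M}\epsilon n^p.\qquad\square$$

**Proposition 4 (recursive resistor).** *The transport cost.* For a cube $Q$ of side $s=2m^k$, we construct a function $u:S(Q)\to[0,s^p]$. It equals $0$ on the left end face and $s^p$ on the right end face, and it satisfies

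$$|u(x)-u(y)|\le m^p|x-y|^p. \tag{15}$$

For $s=2$, the boundary values define $u$, and (15) holds because $m\ge2$.

For larger $s$, start from $0$ on the left plate and follow the snake. Keep $u$ constant on filled stretches, and raise it by $s^p/K$ across each resistor. Inside a resistor, use its inductively constructed function, multiplied by $\pm m^p/K$ according to the direction of travel and shifted by a constant. By (3), this preserves (15) inside the resistor. The right plate receives $s^p$. Each piece of a rod receives the value of the plate to which it is attached.

It remains to check (15) for points in different blocks. If the blocks do not touch, then $|x-y|>s/m$, which suffices. Touching filled blocks carry the same value. A resistor touches only two nonempty blocks, its filled neighbors along the row. For $x$ in the resistor and $y$ in such a neighbor, let $x'$ be the projection of $x$ onto the end face of the resistor that faces $y$. Then $u(x')=u(y)$ and $|x-x'|\le|x-y|$, so (15) follows from the bound inside the resistor.

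Integrating (15) against any coupling gives $W_p^p\ge m^{-p}(\nu u-\mu u)=\epsilon(n/m)^p$.

*The flux.* Fix a split. Let $\Delta(Q)$ be the absolute difference of $\lambda$ between the end faces of $Q$, and let $q(Q)=\mathbb P(Z\cap S(Q)=\emptyset)$. We prove by induction that

$$q(Q)\,\Delta(Q)\le2C_0\,\partial(Q)/s^{d-1} \tag{16}$$

for a constant $C_0\ge1$ depending only on $m$ and $d$. Assume $q(Q)>0$. For $s=2$, the corridor misses $Q$, and (13) gives the claim.

For larger $s$, the corridor misses the plates, the filled snake blocks, and the end faces of all resistors. The density $\lambda$ on an end face of $Q$ is an average of densities on block faces. Each comparison (13) between blocks or block faces that miss $Z$ costs at most $m^{d-1}\partial(Q)/s^{d-1}$. The routes below use a number of comparisons bounded in terms of $m$ and $d$, which fixes $C_0$.

If some rod misses $Z$ along its entire length, compare through the plates and that rod. This gives $\Delta(Q)\le C_0\partial(Q)/s^{d-1}$.

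Otherwise every rod meets $Z$. Comparing through the plates and the snake gives

$$\Delta(Q)\le\frac{C_0\,\partial(Q)}{s^{d-1}}+\sum_R\Delta(R),$$

where $R$ ranges over the resistors. In each rod, at most one choice of omitted block makes the rest avoid $Z$. By independence, $q(Q)\le(m-2)^{-d}q(R)$ for every $R$. The resistors are disjoint, so the induction hypothesis and (3) give

$$q(Q)\Delta(Q)\le\Big(C_0+2C_0\,\frac{m^{d-1}}{(m-2)^d}\Big)\frac{\partial(Q)}{s^{d-1}}\le\frac{2C_0\,\partial(Q)}{s^{d-1}} .$$

This proves (16).

If $Z$ meets $S$, then $\sigma(Z)\ge n^{-d}=2\epsilon$, and the flux vanishes by (2). Otherwise the flux is at most $\epsilon\Delta(G)$. By (16) and (12), $\mathbb E\,\mathcal D(\mu,\nu)\le4dC_0\,\epsilon n$. □

**Theorem 1 (sharp distortion).** It suffices to treat large $n$. For $p<d$, Proposition 1 gives the upper bound. Proposition 4, applied on the largest subgrid of side $2m^k\le n$, gives the lower bound.

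For the lower bound when $p\ge d$, choose a multiple $m\asymp(\log n)^{1/d}$ of 6 such that $M\ge p\log_2n$. Let $L=\lfloor n/m\rfloor$. Proposition 3, on a subgrid of side $mL$, supplies a pair with

$$\mathcal D(\mu,\nu)\le C\epsilon L,\qquad W_p^p(\mu,\nu)\ge\epsilon L^p. \tag{17}$$

Thus $\kappa_p(n,d)\ge cL^{p-1}$.

For the upper bound, round $n$ up to a power of two. Choose a power of two $L$ such that $(n/L)^d\asymp\log n$, with a constant small enough that $C^{(n/L)^d}\le n^{(p-1)/2}$. Then apply Proposition 2. □

**Corollary 1 (nonlinear slices).** The lower bounds follow from (1) and Theorem 1. For the feature $\psi=\mathbf 1_Q$, the sliced cost is $|\mu(Q)-\nu(Q)|$. Over all cubes of a given side, these terms sum to twice the sum of the positive parts. So $\mathcal C_L$ is a generalized sliced cost, and Proposition 1 gives the upper bound. □

**Theorem 2 (trained decompositions).** Use the combs with $m\asymp b^{1/d}$ large enough that $M>2b$. If $m>n$, the claim follows from soundness once $C$ is large. Otherwise restrict to a subgrid of side $mL$, where $L=\lfloor n/m\rfloor$.

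A split with at least $M/2$ closed gates is alive with probability less than $2^{-b}$. Fix an outcome in which no such member of $\mathcal F$ is alive. Counting splits have no closed gates. Every available split with positive flux therefore has at least $M/2$ open gates. Taking $j(i)=j$ in (14) and averaging over open $j$ gives

$$\Phi_{A,B}(\mu,\nu)\le\frac{8\epsilon}{M^2L^{d-1}}\sum_{i,j}\partial(P_{ij}).$$

Each chain has $O(mL^d)$ points. By (12), every sound weighting satisfies $\mathcal D(\mu,\nu)\le C\epsilon mL$. Dividing by $W_p^p\ge\epsilon L^p$ gives a ratio of at most $CmL^{1-p}\le Cb^{p/d}n^{1-p}$. □

**Theorem 3 (critical exponent).** Restrict $\mathcal D$ to $G/n$ and multiply by $n^p$ to get a sound decomposition on $G$. The pair in (17) exists for all $p>1$ and $d\ge2$, with $m=n^{o(1)}$ and $\epsilon L=1/(8m^{2d})$. Scaled back to the unit cube, it has $\mathcal D\le Cn^{-p}$ and $W_p^p\ge n^{-1-o(1)}$. Letting $n\to\infty$ gives $\theta\le1/p$.

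For the converse, take $j\ge0$ and $v\in2^{-j}\mathbb Z^d\cap[0,1]^d$, and define

$$\psi_{j,v}(x)=\prod_{i=1}^d[1-2^j|x_i-v_i|]_+,\qquad T_{j,v}=W_p^p\big((\psi_{j,v})_\#\mu,(\psi_{j,v})_\#\nu\big).$$

Let $\mathcal S=\sum_j(j+1)^{-2}2^{-jp}\sum_vT_{j,v}$. Each feature is $d2^j$-Lipschitz, and at most $2^d$ features of one scale are nonzero at any point. Pushing forward an optimal coupling shows that $c\mathcal S$ is sound.

Let $m_{j,v}=(\mu+\nu)(\psi_{j,v}>0)$, so that $\sum_vm_{j,v}\le2^{d+1}$. Any coupling of the two pushforwards puts mass at most $m_{j,v}$ outside $(0,0)$. Two applications of Hölder's inequality give

$$\sum_v|\mu\psi_{j,v}-\nu\psi_{j,v}|\le\sum_vm_{j,v}^{1-1/p}\,T_{j,v}^{1/p}\le C\,2^j(j+1)^{2/p}\,\mathcal S^{1/p}.$$

Let $f$ be 1-Lipschitz with $f(0)=0$. Put $f_j=\sum_vf(v)\psi_{j,v}$ and $f_{-1}=0$. Then $\|f-f_j\|_\infty\le2^{-j}$. The difference $f_j-f_{j-1}$ is multilinear on each cell of scale $j$, so it is a combination of the $\psi_{j,v}$, with coefficients at most $3\cdot2^{-j}$ in absolute value. Telescoping and Kantorovich–Rubinstein duality yield, for every integer $J\ge0$,

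$$W_p^p\le W_1\le2^{1-J}+C(J+1)^3\,\mathcal S^{1/p}.$$

If $\mathcal S=0$, let $J\to\infty$. Otherwise take $J=\lceil\log_2(2+1/\mathcal S)\rceil$. Since $\mathcal S$ is bounded, this gives $W_p^p\le C_\theta\mathcal S^\theta$ for every $0<\theta<1/p$. □
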